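# Domination by a Single Prior over a Range of Sample Sizes for a Restricted Binomial Probability

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, we ask over how many sample sizes one prior on a restricted interval can dominate an untruncated beta prior, in estimating a binomial probability under the entropy loss or in predicting under the Kullback–Leibler divergence. The competing prior is arbitrary. Against the uniform prior, and for every two-sided restriction, a prior can dominate at both $n$ and $N$ only if $N=O(n^2)$, and some prior dominates at all sample sizes from $n$ up to order $n^2$. Thus each large sample size admits a dominating prior, but each prior dominates only finitely often. Under an upper bound alone, the range is infinite, of order $n^3$, or of order $n^2$ according as the bound is below, at, or above $1/2$. General beta priors are also treated. Finally, the truncated Jeffreys prior is shown to be the only prior on the interval that dominates the Jeffreys prior infinitely often.

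## 1 Introduction

A known restriction on a parameter can often be used to improve a standard procedure. For a normal mean, truncating the flat prior is enough. Katz (1961) treated a half-line, Gatsonis, MacGibbon and Strawderman (1987) an interval, and Hartigan (2004) a convex set. Predictive versions under the Kullback–Leibler (KL) divergence were given by Fourdrinier et al. (2011), L'Moudden et al. (2017), and Hamura and Kubokawa (2020) for normal, gamma, and Poisson models. In the normal case, the same prior works at every sample size.

Hamura (2021) compared truncated and untruncated beta priors in the binomial case. That paper gives sufficient conditions for domination at a given sample size and shows that truncation can fail. It also writes the predictive risk as a sum of estimation risks at consecutive sample sizes. To use this formula term by term, one needs a single prior that dominates at all of those sizes. This raises a question. When truncation fails, can some other prior that respects the restriction dominate at all large sample sizes, and if not, for how long can it do so?

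Let $T(n)$ be the supremum of those $N$ for which some prior on the restricted space dominates at each of $n,\dots,N$. For Laplace's rule $(X+1)/(n+2)$, our results for large $n$ are as follows:

- If $p\in[\underline p,\overline p]$ with any $0<\underline p<\overline p<1$, then $T(n)\asymp n^2$.
- If $p\in(0,\overline p]$ with $1/2<\overline p<1$, then $T(n)\asymp n^2$.
- If $p\in(0,1/2]$, then $T(n)\asymp n^3$.
- If $p\in(0,\overline p]$ with $\overline p<1/2$, then $T(n)=\infty$.

The upper bounds use domination only at the two sizes $n$ and $N$. They cover all priors, including discrete ones and those chosen with knowledge of $n$ and $N$.

The closest large-sample work is that of Hartigan (1998, 2012), Aslan (2006), and Komaki (2006), who compared fixed smooth priors at interior points through an elliptic differential expression. Here the competing prior has no regularity, and the obstruction lies at the boundary. Our main step, Lemma 3.1, shows that domination at size $N$ itself forces a prior to be regular up to an error of order $N^{-1/2}$. At a smaller size $n$, such an error can lower the boundary risk by $O((nN)^{-1/2})$, while the deficit to be covered is typically of order $n^{-3/2}$. The passage from a risk inequality to a Riccati inequality follows the method of Hodges and Lehmann (1951).

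Section 2 collects risk identities and expansions. Sections 3 and 4 treat one-sided and two-sided restrictions. Section 5 concerns the Jeffreys prior, and Section 6 concerns prediction. The Appendix contains the proofs of the lemmas.

## 2 Preliminaries

### 2.1 Notation

Let $X_k\sim\mathrm{Bin}(k,p)$ have mass function $f_k(x|p)$, and put $V(p)=p(1-p)$. Fix $a,b>0$ and let $\pi(p)=p^{a-1}(1-p)^{b-1}$. The parameter space $\Theta$ is $(0,\overline p]$ or $[\underline p,\overline p]$, where $0<\underline p<\overline p<1$. Its *bounds* are $\overline p$ and, in the second case, $\underline p$. Statements about an upper bound transfer to a lower bound by $p\mapsto1-p$.

A *prior* $\Pi$ is a nonzero finite measure on $(0,1)$, and densities are identified with measures. We write $\Pi_I$ for its restriction to $I$, $m_k^\Pi(x)=\int f_k(x|q)\Pi(dq)$ for the marginal, and $\Pi(\cdot|x)$ for the posterior, which is stochastically nondecreasing in $x$. Under the entropy loss
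$$
L(\delta,p)=p\log\frac p\delta+(1-p)\log\frac{1-p}{1-\delta},
$$
the Bayes estimator is the posterior mean $\hat p_k^\Pi$. Its risk is denoted by $R_k(p,\Pi)$.

We say that $\Pi$ *dominates at $k$* if $R_k(p,\Pi)\le R_k(p,\pi)$ on $\Theta$, with strict inequality somewhere. Define
$$
\begin{aligned}
T(n)&=\sup\{N\ge n:\text{some prior on }\Theta\text{ dominates at each of }n,\dots,N\},\\
T^*(n)&=\sup\{N\ge n:\text{some prior on }\Theta\text{ dominates at both }n\text{ and }N\}.
\end{aligned}
$$
Clearly $T\le T^*$.

Positive constants $C$, which may change from line to line, and the symbols $O$, $o$, $\asymp$ may depend on $a,b,\Theta$ and other fixed objects. They never depend on the competing prior $\Pi$. We write $O(k^{-\infty})$ for a quantity that is $O(k^{-j})$ for every $j$.

### 2.2 Risk identities

For priors $\rho$ and $\Pi$, let $u_k=\log(m_k^\Pi/m_k^\rho)$. When $\rho=\pi$, we also put
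$$
H_k(p)=E_p[u_{k+1}(X_{k+1})],\qquad v_k=\pi VH_k',\qquad D_k=\operatorname{logit}\hat p_k^\Pi-\operatorname{logit}\hat p_k^\pi .
$$

**Lemma 2.1.** *We have*
$$
R_k(p,\rho)-R_k(p,\Pi)=E_p[u_{k+1}(X_{k+1})]-E_p[u_k(X_k)].\tag{2.1}
$$
*If $\rho=\pi$, then $D_k(x)=u_{k+1}(x+1)-u_{k+1}(x)$, $H_k'(p)=(k+1)E_p[D_k(X_k)]$, and*
$$
R_k(p,\pi)-R_k(p,\Pi)=-\frac{v_k'(p)}{(k+1)(k+a+b)\pi(p)}-E_p[L(\hat p_k^\Pi,\hat p_k^\pi)].\tag{2.2}
$$

Identity (2.1) is standard; see George, Liang and Xu (2006) for the normal version. By (2.2), if $\Pi$ dominates at $k$, then $v_k$ is nonincreasing on $\Theta$.

### 2.3 Smooth priors

Call $\rho=h\pi$ *smooth* if $h$ is positive and infinitely differentiable on $[0,1]$. The first lemma below is the binomial form of the known interior expansion (Hartigan, 1998; Komaki, 2006).

**Lemma 2.2.** *Let $\rho=h\pi$ be smooth and let $v=\pi V(\log h)'$. Then $\hat p_k^\rho(x)=x/k+O(1/k)$ uniformly in $x$, and, locally uniformly on $(0,1)$,*
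$$
k^2\{R_k(p,\pi)-R_k(p,\rho)\}\to-\frac1\pi\Big(v'+\frac{v^2}{2\pi V}\Big).
$$

Let $Z$ be standard normal with density $\phi$ and distribution function $\Phi$, and let $r=\phi/\Phi$.

**Lemma 2.3.** *Let $\rho$ be smooth, let $\lambda=\log(\rho\sqrt V)$, and let $I\subset(0,1)$ be a nondegenerate interval with right endpoint $c<1$. Then*
$$
R_k(c,\rho)-R_k(c,\rho_I)=\tfrac12E[r(Z)]\sqrt{V(c)}\,\lambda'(c)\,k^{-3/2}+O(k^{-2}).
$$
*If $\lambda'(c)=0$, then*
$$
R_k(c,\rho)-R_k(c,\rho_I)=\frac{E[r(Z)^2]}{48V(c)}\{1+12V(c)^2\lambda''(c)\}\,k^{-2}+O(k^{-5/2}).
$$

The $k^{-3/2}$ term vanishes for the Jeffreys prior. This reflects the probability matching property of Welch and Peers (1963).

## 3 The Case of an Upper Bound

Let
$$
\kappa(p)=(a-\tfrac12)(1-p)-(b-\tfrac12)p,\qquad \omega=1-12(a+b-1)V(\overline p).
$$

**Theorem 3.1.** *Let $\Theta=(0,\overline p]$.*

(i) *If $\kappa(\overline p)<0$, then $T(n)\asymp T^*(n)\asymp n^2$ as $n\to\infty$.*

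(ii) *If $\kappa(\overline p)=0$ and $\omega<0$, then $T(n)\asymp T^*(n)\asymp n^3$.*

(iii) *If $\kappa(\overline p)>0$, or if $\kappa(\overline p)=0$ and $\omega>0$, then $\pi_\Theta$ dominates at all large sample sizes.*

In cases (i) and (ii), therefore, every prior on $\Theta$ dominates at only finitely many sample sizes. For $a=b=1$ we have $\kappa(p)=1/2-p$, and $\omega=-2$ when $\overline p=1/2$. The degenerate case $\kappa(\overline p)=\omega=0$ is not decided here.

The theorem is proved at the end of this section. The lemmas and propositions leading to it hold for both forms of $\Theta$.

### 3.1 Necessary conditions for domination at two sample sizes

**Lemma 3.1.** *Fix a nondegenerate compact interval $K\subset\Theta$. As $N\to\infty$, the following hold uniformly over priors $\Pi$ on $\Theta$ that dominate at $N$.*

(i) *Uniformly on $K$, $\;v_N'\le-\{1-o(1)\}\,v_N^2/(2\pi V)+o(1)$.*

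(ii) *For every interval $J\subset K$, possibly a single point,*
$$
\Big|\int_Je^{-H_N}\,d\Pi-\int_J\pi\,dp\Big|\le CN^{-1/2}.
$$

**Lemma 3.2.** *Fix a smooth $\rho$ and $K=[\overline p-\eta,\overline p]\subset\Theta$ with $\eta>0$. Let $\mu$ be a prior on $K$ such that $|\mu(J)-\rho(J)|\le\varepsilon\le1/k$ for all intervals $J\subset K$. Then*
$$
|R_k(\overline p,\mu)-R_k(\overline p,\rho_K)|\le C\varepsilon k^{-1/2}+O(k^{-\infty}).
$$

**Proposition 3.1.** *Let $\rho=h\pi$ and $K$ be as in Lemma 3.2. Suppose that, for some $\gamma\ge3/2$ and all large $n$,*
$$
R_n(\overline p,\rho_K)-R_n(\overline p,\pi)\ge C^{-1}n^{-\gamma}.
$$
*If $n$ is large, a prior $\Pi$ on $\Theta$ dominates at $n$ and $N$, and $H_N'\le(\log h)'$ on $K$, then $N=O(n^{2\gamma-1})$.*

**Proof.** We may assume that $N/n^2$ exceeds a large constant. Let $\mu=he^{-H_N}\Pi_K$. By Lemma 3.1(ii) and integration by parts, $|\mu(J)-\rho(J)|\le CN^{-1/2}\le1/n$ for all intervals $J\subset K$.

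The density $he^{-H_N}1_K$ of $\mu$ with respect to $\Pi$ is nondecreasing on $\Theta$. Hence $\hat p_n^\Pi\le\hat p_n^\mu\le\overline p$ by the covariance inequality. Since $L(\cdot,\overline p)$ decreases on $(0,\overline p]$, Lemma 3.2 gives
$$
R_n(\overline p,\Pi)\ge R_n(\overline p,\mu)\ge R_n(\overline p,\rho_K)-C(nN)^{-1/2}-O(n^{-\infty}).\tag{3.1}
$$
The left side is at most $R_n(\overline p,\pi)$. Therefore $n^{-\gamma}\le C(nN)^{-1/2}$, as required. $\square$

### 3.2 Sufficient conditions for domination over a range

For small $\varepsilon\ge0$, let $\rho^\varepsilon$ be obtained from $\rho_\Theta$ as follows. At each bound $c$, delete the mass within distance $\varepsilon$ of $c$ and put an atom of mass $2\varepsilon\rho(c)$ at $c$. Boundary atoms are familiar from Casella and Strawderman (1981). Here the atom lowers the risk at the bound, and the gap preserves the very small improvement in the interior.

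**Lemma 3.3.** *Let $\rho$ be smooth. There is $\sigma_0>0$ such that the following hold for all large $k$, uniformly in $0\le\varepsilon\le\sigma_0k^{-1/2}$.*

(i) *At each bound $c$, $\;R_k(c,\rho_\Theta)-R_k(c,\rho^\varepsilon)\ge C^{-1}\varepsilon k^{-1/2}-O(k^{-\infty})$.*

(ii) *The difference $R_k(p,\rho)-R_k(p,\rho^\varepsilon)$ is positive for $p\in\Theta$ at distance at least $k^{-1/2}$ from the bounds. If it is positive at the bounds, then it is positive throughout $\Theta$.*

**Proposition 3.2.** *Suppose that $\gamma\ge3/2$ and that $R_k(c,\pi_\Theta)-R_k(c,\pi)\le Ck^{-\gamma}$ at each bound $c$. Then $T(n)$ is at least a positive multiple of $n^{2\gamma-1}$ for all large $n$.*

**Proof.** Let $\varepsilon=An^{1/2-\gamma}$ and $n\le k\le\sigma_0^2/\varepsilon^2$. Then $\varepsilon k^{-1/2}\ge Ak^{-\gamma}$. For a large fixed $A$, Lemma 3.3(i) gives $R_k(c,\pi^\varepsilon)<R_k(c,\pi)$ at each bound. By Lemma 3.3(ii), the single prior $\pi^\varepsilon$ dominates at all these $k$. $\square$

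**Proof of Theorem 3.1.** Take $\rho=\pi$. Then $\lambda'=\kappa/V$, and $1+12V^2\lambda''=\omega$ at $\overline p$ when $\kappa(\overline p)=0$. Part (iii) follows from Lemma 2.3 and Lemma 3.3(ii) with $\varepsilon=0$.

In cases (i) and (ii), Lemma 2.3 verifies the risk hypotheses of Propositions 3.1 and 3.2 with $\gamma=3/2$ and $\gamma=2$, respectively. If $\Pi$ dominates at $N$, then $v_N$ is nonincreasing. Also $v_N(0+)=0$, because $H_N$ is a polynomial. Hence $H_N'\le0=(\log h)'$, and the two propositions give matching bounds. $\square$

It matters that the prior respects the restriction exactly. By Lemma 3.3(ii), truncating $\pi$ to a slightly wider interval, with each bound moved outward, gives domination on $\Theta$ at all large sample sizes.

## 4 The Case of Both a Lower and an Upper Bound

Let $\Theta=[\underline p,\overline p]$. Put
$$
B=\pi\kappa,\qquad s(p)=\int_{\underline p}^p\frac{dq}{2\pi(q)V(q)},\qquad S=s(\overline p),
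$$
and let $\Lambda$ be the smaller eigenvalue of
$$
\begin{pmatrix}1-SB(\underline p)&-1\\-1&1+SB(\overline p)\end{pmatrix}.\tag{4.1}
$$

**Theorem 4.1.** *If $\Lambda<0$, then $T(n)\asymp T^*(n)\asymp n^2$. If $\Lambda>0$, then some prior on $\Theta$ dominates at all large sample sizes.*

For $a=b=1$, the quadratic form of (4.1) at $(1,1)$ equals $-S(\overline p-\underline p)<0$. This gives the following.

**Corollary 4.1.** *For the uniform prior and every interval $[\underline p,\overline p]$, we have $T(n)\asymp T^*(n)\asymp n^2$. In particular, no prior on the interval dominates at infinitely many sample sizes.*

By contrast, Theorem 4.2 of Hamura (2021) shows that, at each fixed sample size, truncation succeeds on sufficiently short symmetric intervals.

When $a=b$ and $\underline p+\overline p=1$, the eigenvalue $\Lambda=SB(\overline p)$ has the sign of $1/2-a$. In asymmetric cases, another prior can succeed where truncation fails. For example, if $a=b<1/2$ and $\underline p=1/2$, then $\Lambda>0$. This persists when $\underline p$ is increased slightly, although truncation then fails at $\underline p$ for all large $k$ by Lemma 2.3. We settle the case $\Lambda=0$ only for the Jeffreys prior, in Section 5.

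**Proof of Theorem 4.1.** For a smooth $\rho=h\pi$ with $v=\pi V(\log h)'$, we have
$$
\pi V\lambda'=v+B.\tag{4.2}
$$

Suppose that $\Lambda<0$. The lower bound on $T(n)$ follows from Lemma 2.3 and Proposition 3.2. For the upper bound, choose a function $g$ on $\Theta$, affine in $s$, such that
$$
\int_0^S\Big(\frac{dg}{ds}\Big)^2ds+B(\overline p)g(\overline p)^2-B(\underline p)g(\underline p)^2<0.\tag{4.3}
$$
Let $\Pi$ dominate at $n$ and at $N\ge n$. Lemma 3.1(i) reads $dv_N/ds\le-\{1-o(1)\}v_N^2+o(1)$. Completing the square gives $d(v_Ng^2)/ds\le(dg/ds)^2+o(1)$. Hence, for $p_0<p_1$ in $\Theta$,
$$
v_N(p_1)g(p_1)^2-v_N(p_0)g(p_0)^2\le\int_0^S\Big(\frac{dg}{ds}\Big)^2ds+o(1).
$$
Comparing this with (4.3), we find a fixed small $\eta>0$ such that, for large $N$, either
$$
v_N\le-B-\eta\ \text{ on }[\overline p-\eta,\overline p]\qquad\text{or}\qquad v_N\ge-B+\eta\ \text{ on }[\underline p,\underline p+\eta].
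$$

By symmetry, consider the first alternative. Fix a smooth $\rho$ with $v=-B-\eta$ on $K=[\overline p-\eta,\overline p]$. This $\rho$ does not depend on $\Pi$ or $N$, and $\lambda'(\overline p)<0$ by (4.2). By Lemmas 2.2 and 2.3, Proposition 3.1 applies with $\gamma=3/2$. Thus $N=O(n^2)$.

Now suppose that $\Lambda>0$, so that (4.1) is positive definite. The solution $-B(\underline p)/\{1-sB(\underline p)\}$ of $dv/ds=-v^2$ is then finite on $[0,S]$, and its value at $S$ exceeds $-B(\overline p)$. For small $\eta>0$, the solution of
$$
dv/ds=-v^2-\eta,\qquad v(\underline p)=-B(\underline p)-\eta
$$
has the same two properties. Choose a smooth $\rho=h\pi$ with $\pi V(\log h)'=v$ on $\Theta$.

By Lemma 2.2, $R_k(p,\rho)<R_k(p,\pi)$ on $\Theta$ for large $k$. By (4.2), $\lambda'(\underline p)<0<\lambda'(\overline p)$. Lemmas 2.3 and 3.3(ii) then give $R_k(p,\rho_\Theta)<R_k(p,\rho)$ on $\Theta$ for large $k$. $\square$

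## 5 The Jeffreys Prior

**Theorem 5.1.** *Let $a=b=1/2$, and let $\Theta$ have either form. Then $\pi_\Theta$ dominates at all large sample sizes. Any prior on $\Theta$ that dominates at infinitely many sample sizes is a multiple of $\pi_\Theta$.*

**Proof.** For $\rho=\pi$ the function $\lambda$ is constant, so the first assertion follows from Lemmas 2.3 and 3.3(ii).

Let $\Pi$ dominate at every size in an infinite set $\mathcal N$, and fix a small $\eta>0$. Suppose that $v_N(\overline p-\eta)\le-\eta$ for infinitely many $N\in\mathcal N$. By monotonicity, $v_N\le-\eta$ on $[\overline p-\eta,\overline p]$ for these $N$. Since $B=0$, this is the first alternative in the proof of Theorem 4.1. Fixing a large $n\in\mathcal N$, we obtain $N\le Cn^2$ for all these $N$, a contradiction.

Thus $v_N(\overline p-\eta)>-\eta$ for large $N\in\mathcal N$. Likewise $v_N(\underline p+\eta)<\eta$ in the two-sided case, while $v_N\le0$ in the one-sided case. Fix an interior point $p_0$. Since $v_N$ is nonincreasing and $\eta$ is arbitrary, $H_N-H_N(p_0)$ tends to zero along $\mathcal N$ locally uniformly in the interior, and it is bounded above at the bounds.

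By Lemma 3.1(ii), $e^{-H_N(p_0)}\Pi(J)\to\int_J\pi\,dp$ for every compact interior interval $J$. Hence $H_N(p_0)$ has a finite limit, and $\Pi$ is a multiple of $\pi$ in the interior. At a bound $c$, the same lemma gives $\Pi(\{c\})\le Ce^{H_N(c)}N^{-1/2}\to0$. $\square$

## 6 Relation to Predictive Density Estimation

Let $R_{l,k}(p,\Pi)$ be the KL risk of the Bayesian predictive density for an independent $\mathrm{Bin}(l,p)$ variable given $X_k$. Theorem 2.1 of Hamura (2021) states that
$$
R_{l,k}(p,\Pi)=\sum_{j=k}^{k+l-1}R_j(p,\Pi).\tag{6.1}
$$
Hence a prior dominates at each of $n,\dots,N$ exactly when its predictive densities dominate for all $(k,l)$ with $n\le k<k+l\le N+1$. Restricting attention to one value of $l$ does not change the answers.

**Theorem 6.1.** *Fix $l\ge1$. Theorems 3.1, 4.1, and 5.1 remain true if domination at $k$ is defined through $R_{l,k}$.*

**Proof.** The existence statements follow from (6.1). For the others, let $\Pi$ dominate at $N$ in the new sense. Let $\overline H$ be the average of $H_N,\dots,H_{N+l-1}$ with weights proportional to $1/\{(k+1)(k+a+b)\}$, and put $\overline v=\pi V\overline H'$. Summing (2.2) shows that $\overline v$ is nonincreasing on $\Theta$.

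For $N\le k<N+l$ we have $R_k(p,\Pi)\le R_{l,N}(p,\pi)$, so Step 1 of the proof of Lemma 3.1 applies to each such $k$. Step 2 then applies to $\overline v$, with $\mathcal E$ replaced by the mean of the $l$ functions $kE_p[D_k^2]$. This gives Lemma 3.1(i) for $\overline v$ and gives (7.5) at size $N$.

The remaining steps make no further use of domination, so Lemma 3.1(ii) holds for $H_N$. It also holds for $\overline H$, since $\overline H-H_N=O(1/N)$ on $K$ by (2.1). We now repeat the proofs with $\overline H$ and $\overline v$, summing (3.1) over the sizes $n,\dots,n+l-1$. $\square$

## 7 Appendix

**Proof of Lemma 2.1.** Directly from the definitions,
$$
\frac{\hat p_k^\Pi(x)}{\hat p_k^\rho(x)}=e^{u_{k+1}(x+1)-u_k(x)},\qquad\frac{1-\hat p_k^\Pi(x)}{1-\hat p_k^\rho(x)}=e^{u_{k+1}(x)-u_k(x)}.
$$
These give (2.1) and the formula for $D_k$. Differentiating the Bernstein polynomial $H_k$ gives the formula for $H_k'$. Next,
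$$
L(\hat p_k^\pi,p)-L(\hat p_k^\Pi,p)=(p-\hat p_k^\pi)D_k-L(\hat p_k^\Pi,\hat p_k^\pi),
$$
and $(k+a+b)(\hat p_k^\pi-p)=X_k-kp+(\pi V)'/\pi$. Since $E_p[(X_k-kp)D_k]=V\,\partial_pE_p[D_k]$, we obtain (2.2). $\square$

**Proof of Lemma 2.2.** Apply (2.2) with $\Pi=h\pi$. Then $e^{u_{k+1}(y)}$ is the mean of $h$ under $\mathrm{Beta}(y+a,k+1-y+b)$. Let $t$ be the mean of this distribution. Its central moments of orders two to four are polynomials in $t$ with coefficients $O(1/k)$, and its fifth absolute central moment is $O(k^{-5/2})$. Hence $u_{k+1}(y)=g_k(t)+O(k^{-5/2})$, where $g_k\to\log h$ in $C^2[0,1]$.

Taking first and second differences in $y$ shows that $kD_k(x)-(\log h)'(x/k)\to0$ uniformly and that $H_k\to\log h$ in $C^2[0,1]$. Both assertions follow, since $L(\hat p_k^\Pi,\hat p_k^\pi)=V(\hat p_k^\pi)D_k^2/2+O(|D_k|^3)$. $\square$

**Local coordinates.** The next three proofs use the following notation. Fix $c\in(0,1)$ and put
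$$
\nu=\sqrt{kV(c)},\qquad z=\frac{kc-x}{\nu},\qquad q=c-\xi\sqrt{V(c)/k},\qquad \ell(\xi)=\Big(\frac qc\Big)^x\Big(\frac{1-q}{1-c}\Big)^{k-x},
$$
where $x$ may be real. For smooth $\rho$ and each $i\ge0$, Taylor's formula gives polynomials $P_j$ such that
$$
\ell(\xi)\frac{\rho(q)}{\rho(c)}=e^{z\xi-\xi^2/2}\Big\{1+\sum_{j=1}^i\nu^{-j}P_j(z,\xi)+o(\nu^{-i})\Big\}\tag{7.1}
$$
uniformly for $|z|\le1+\log k$ and $|\xi|\le4\log k$. For larger $|\xi|$, log-concavity gives $\ell=O(k^{-\infty})$.

When $p=c+O(k^{-1/2})$, all moments of $z$ are bounded, and $P_p(|z|>\log k)=O(k^{-\infty})$. The losses and log posterior probabilities in these three proofs are $O(k)$ for all $x$, so we may restrict attention to $|z|\le\log k$.

We shall use $r'=-r(z+r)$, $r\le C(1+|z|)$, and $z+r\ge C^{-1}/(1+|z|)$. Gaussian integration by parts gives
$$
E[2Zr(Z+\tau)+r(Z+\tau)^2]=-\tau E[r(Z+\tau)].\tag{7.2}
$$

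**Proof of Lemma 2.3.** Integrating (7.1) over the positive half-line and over the whole line gives
$$
\log\rho(I|x)=\log\Phi(z)+\sum_{j=1}^i\nu^{-j}A_j(z)+o(\nu^{-i}),\tag{7.3}
$$
where each $A_j$ is a polynomial in $z$ and $r(z)$. By Stirling's formula, $\nu f_k(x|c)/\phi(z)$ also has an expansion in powers of $1/\nu$, with polynomial coefficients. In $E_c[\log\rho(I|X_k)]$, each resulting term is a Riemann sum of a Schwartz function with mesh $1/\nu$. By Poisson summation, it equals the integral up to $O(k^{-\infty})$. Thus
$$
E_c[\log\rho(I|X_k)]=-1+\sum_{j=1}^4\alpha_jk^{-j/2}+O(k^{-5/2})
$$
for constants $\alpha_j$. By (2.1), the risk difference is $-\tfrac12\alpha_1k^{-3/2}-\alpha_2k^{-2}+O(k^{-5/2})$.

We first compute $\alpha_1,\alpha_2$ for the Jeffreys prior, to which the same expansions apply. We use its closeness to the mid-$P$ value, noted by Brown, Cai and DasGupta (2001). The left endpoint of $I$ does not affect the coefficients, so take $I=(0,c]$.

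Let $\Psi(t)$ be the $\mathrm{Beta}(t,k+1-t)$ probability of $(0,c]$. The posterior probability of $I$ is $\Psi(x+1/2)$, while $\Psi(x)=P_c(X_k\ge x)$ for integers $x$. Put $\Delta_\pm=\Psi(x+\frac12\mp\frac12)/\Psi(x+\frac12)-1$. By (7.3) at $z\pm1/(2\nu)$,
$$
\Delta_\pm=\pm\frac r{2\nu}+O(\nu^{-3/2}),\qquad\Delta_++\Delta_-=-\frac{zr}{4\nu^2}+o(\nu^{-2}).
$$
The average of $\log t$ over $t\in[\Psi(x+1),\Psi(x)]$ therefore exceeds $\log\Psi(x+\frac12)$ by
$$
\frac{\Delta_++\Delta_-}2-\frac{\Delta_+^2+\Delta_+\Delta_-+\Delta_-^2}6+o(\nu^{-2})=-\frac{3zr+r^2}{24\nu^2}+o(\nu^{-2}).
$$
Weighted by $f_k(x|c)$, these averages sum to $\int_0^1\log t\,dt=-1$. By (7.2) with $\tau=0$, the Jeffreys prior thus has $\alpha_1=0$ and $\alpha_2=-E[r(Z)^2]/\{48V(c)\}$.

Passing from the Jeffreys prior to $\rho$ adds
$$
\log E[e^{\lambda(q)}\mid x,\,q\in I]-\log E[e^{\lambda(q)}\mid x]
$$
to the log posterior probability, where both expectations are under the Jeffreys posterior. By (7.1), conditioning on $I$ changes the first two moments of $\xi$ by $r+o(1)$ and $zr+o(1)$. Hence $\alpha_1=-\lambda'(c)\sqrt{V(c)}\,E[r(Z)]$. If $\lambda'(c)=0$, the addition to $\alpha_2$ is
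$$
\tfrac12V(c)\lambda''(c)E[Zr(Z)]=-\tfrac14V(c)\lambda''(c)E[r(Z)^2].\qquad\square
$$

**Proof of Lemma 3.2.** Take $c=\overline p$ and $\sigma=\varepsilon\sqrt{k/V(c)}$. For a prior $\mu$, let
$$
M_j^\mu=\frac{\sqrt{k/V(c)}}{\rho(c)}\int\xi^j\ell\,d\mu\quad(j=0,1),\qquad\hat\xi^\mu=M_1^\mu/M_0^\mu.
$$
By (7.1), the truncated smooth prior has
$$
M_0=\{1+o(1)\}/r,\qquad\hat\xi=\{1+o(1)\}(z+r).\tag{7.4}
$$

On $\xi\ge0$, the function $\xi^j\ell$ is unimodal, with supremum at most $C(1+|z|)^{j+1}M_0$. Its superlevel sets are intervals, so $|M_j^\mu-M_j|\le C\sigma(1+|z|)^{j+1}M_0$. Since $\sigma=O(k^{-1/2})$, it follows that $|\hat\xi^\mu-\hat\xi|\le C\sigma(1+|z|)^2$.

In the range concerned, the derivative of the loss at $c$ with respect to $\hat\xi$ is $\{1+o(1)\}\hat\xi/k$. The losses thus differ by at most $C\sigma(1+|z|)^3/k$. Taking expectations proves the lemma. $\square$

**Proof of Lemma 3.3.** Here $o(1)$ refers to $k\to\infty$ and $\varepsilon\sqrt k\to0$. We work at $c=\overline p$ with the notation of the preceding proof. For $\rho^\varepsilon$, (7.1) gives $0\le\hat\xi\le C(1+|z|)$ on $|z|\le\log k$, and $\hat\xi\to z+r$ uniformly for bounded $z$.

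*Part (i).* Let $\sigma>0$ and $|z|\le\min(\log k,\sigma^{-1/2})$. Passing from $\rho_\Theta$ to $\rho^\varepsilon$ increases $M_0$ by $\{1+o(1)\}\sigma$ and changes $M_1$ by $O(\sigma^2)+\sigma O(k^{-\infty})$. By (7.4), $\hat\xi$ decreases by $\{1+o(1)\}\sigma r(z+r)$. The loss therefore decreases by $\{1+o(1)\}\sigma r(z+r)^2/k$. The values $\sigma^{-1/2}<|z|\le\log k$ contribute $O(\sigma^2/k)$ to either risk, since $E_c[z^6]$ is bounded. This proves (i).

*Part (ii), near a bound.* Let $G(p)=R_k(p,\rho)-R_k(p,\rho^\varepsilon)$ and $p=c-\tau\sqrt{V(c)/k}$, where $0\le\tau\le\tau_1$ for any fixed $\tau_1$. The loss difference multiplied by $2k$ is affine in $\tau$, has coefficients $O(1+z^2)$, and converges to $(z-\tau)^2-(z+r-\tau)^2$. Also $z$ converges in law to $Z+\tau$, and $\partial_\tau\log f_k(x|p)=\{1+o(1)\}(z-\tau)$. By (7.2),
$$
2kG(p)\to\tau E[r(Z+\tau)]\quad\text{in }C^1[0,\tau_1].
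$$
The limit is positive for $\tau>0$ and has positive derivative at $0$. This proves (ii) on $[0,\tau_1]$. It remains to show that $G(p)>0$ when $p$ is at least a large multiple of $k^{-1/2}$ from the bounds.

*Part (ii), away from the bounds.* Let $Y=X_{k+1}$ and $\hat y=y/(k+1)$, and define $z$ using $(k+1,y)$ in place of $(k,x)$. Put
$$
Q_y(q)=\hat y\,\frac{\hat p_k^\rho(y-1)}q+(1-\hat y)\frac{1-\hat p_k^\rho(y)}{1-q}-1=\frac{(q-\hat y)^2+O(1/k)}{V(q)}.
$$
Terms with zero coefficient are omitted, and the second form follows from Lemma 2.2. Let $U(y)$ be the posterior mean of $-Q_y(q)$ under $\rho^\varepsilon$.

For any prior, the posterior means of $1/q$ and $1/(1-q)$ given $Y=y$ are $1/\hat p_k(y-1)$ and $1/\{1-\hat p_k(y)\}$. Also $pf_k(y-1|p)=\hat yf_{k+1}(y|p)$ and $(1-p)f_k(y|p)=(1-\hat y)f_{k+1}(y|p)$. The inequality $\log t\ge1-1/t$ therefore gives $G(p)\ge E_p[U(Y)]$. Since $Q_y$ has posterior mean zero under $\rho$,
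$$
m_{k+1}^{\rho^\varepsilon}(y)U(y)=\int Q_y(q)f_{k+1}(y|q)\,(\rho-\rho^\varepsilon)(dq).
$$
The right side has one contribution from each bound. With $W(q)=Q_y(q)f_{k+1}(y|q)\rho(q)$, the contribution of $c$ is $\int_{c-\varepsilon}^1W\,dq-2\varepsilon W(c)$.

Let $z\ge z_0$, where $z_0$ is a large constant. Then $W>0$ on $[c-\varepsilon,1)$, and for $-1\le t\le2$,
$$
W(c+\varepsilon t)/W(c)=\{1+O(z_0^{-2})+o(1)\}e^{-\beta t},\qquad\beta=\varepsilon\{(k+1)c-y\}/V(c)\ge0.
$$
The integral $\int_{-1}^2e^{-\beta t}dt$ is continuous in $\beta\ge0$, exceeds $2$, and tends to infinity. Its infimum therefore exceeds $2$. So we can fix $z_0$ such that the contribution of $c$ is at least $\int_{c+2\varepsilon}^1W\,dq>0$.

Consequently, $U(y)>0$ when $z\ge z_0$ and the mirror condition holds at the lower bound, if there is one. For $z_0+1\le z\le z_0+2$, the last integral is of order $k^{-2}$ and the marginal is of order $k^{-1}$, so $U(y)\ge C^{-1}/k$.

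For $z\le z_0$ we have $U(y)\ge-C(1+z^2)/k$. Indeed,
$$
Q_y(q)\le C\{(c-q)^2+(1+z^2)/k\}/q\quad\text{on }\Theta.
$$
The functions $(c-q)^2/q$ and $1/q$ decrease on $\Theta$. Their posterior means are thus bounded by those at a point with $z\in[z_0,z_0+1]$, which are $O(1/k)$ and $O(1)$.

Finally, $f_{k+1}(y|p)$ is proportional in $y$ to $e^{\theta z}f_{k+1}(y|c)$, where $\theta=\sqrt{(k+1)V(c)}\,(\operatorname{logit}c-\operatorname{logit}p)$. Up to a positive factor, $E_p[U(Y);z\le z_0+2]$ is therefore at least $C^{-1}e^{\theta(z_0+1)}-Ce^{\theta z_0}$. This is positive once $\sqrt k(c-p)$ exceeds a constant. The same holds at the lower bound, and all remaining $y$ have $U(y)>0$. $\square$

**Proof of Lemma 3.1.** Write $D,H,v,u$ for $D_N,H_N,v_N,u_{N+1}$, and let $\mathcal E(p)=NE_p[D(X_N)^2]$.

*Step 1: quadratic approximation of the loss.* We first show that $|D|\le CN\log N$ for all $x$. This is clear in the two-sided case. In the one-sided case, at $p=1/N$ we have $f_N(0|p)\ge1/4$ and $R_N(p,\Pi)\le C\log N$. Since $L(\delta,p)\ge p\log(1/\delta)-\log2$, this gives $-\log\hat p_N^\Pi(0)\le CN\log N$. The claim follows from $\hat p_N^\Pi(0)\le\hat p_N^\Pi(x)\le\overline p$.

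Let $K'$ be a compact interval that is a neighborhood of $K$ relative to $\Theta$. On $K'$ we have $R_N(p,\Pi)\le C/N$. For $p=x/N\in K'$ we have $f_N(x|p)\ge C^{-1}N^{-1/2}$. Pinsker's inequality $L(\delta,p)\ge2(\delta-p)^2$ then gives
$$
|\hat p_N^\Pi(x)-x/N|\le CN^{-1/4}.
$$
Because $\hat p_N^\Pi$ is nondecreasing with values in $\Theta$, this extends to all $x/N$ within $N^{-1/3}$ of $K$.

For $p\in K$, the event $|X_N/N-p|>N^{-1/3}$ has probability $O(N^{-\infty})$. Outside it, both estimates are $p+o(1)$. Hence, on $K$,
$$
E_p[L(\hat p_N^\Pi,\hat p_N^\pi)]\ge\{1-o(1)\}\frac{V\mathcal E}{2N}-O(N^{-\infty}).
$$
Outside the same event, $|D|\le C|\hat p_N^\Pi-\hat p_N^\pi|$. Applying Pinsker's inequality to both risks gives $\mathcal E\le C$ on $K$.

*Step 2: the Riccati inequality.* By (2.2) and the Cauchy–Schwarz inequality,
$$
-v'\ge\{1-o(1)\}N\pi V\mathcal E/2-o(1),\qquad(H')^2\le\{1+o(1)\}N\mathcal E
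$$
on $K$. This proves (i). It also shows that $|v|\le C\sqrt N$ on $K$. Integrating the first inequality, we obtain
$$
\sup_K\mathcal E\le C,\qquad\int_K\mathcal E\,dp\le CN^{-1/2}.\tag{7.5}
$$

*Step 3: local bounds.* Let $Y=X_{N+1}$, $\hat y=y/(N+1)$, and $\mu=e^{-H}\Pi$. If $x/N$ is within $3N^{-1/2}$ of $K$, then $\int_Kf_N(x|p)\,dp\ge C^{-1}/N$. By (7.5), the sum of $D(x)^2$ over these $x$ is at most $CN^{-1/2}$. Therefore, for $\hat y,\hat y'$ within $2N^{-1/2}$ of $K$,
$$
|u(y)-u(y')|^2\le C|y-y'|/\sqrt N.\tag{7.6}
$$

For $p\in K$, put $F=u(Y)-H(p)$ and $\zeta=\{Y-(N+1)p\}/\sqrt N$. We have $E_p[F]=0$. The inequality of Efron and Stein (1981), applied to the $N+1$ Bernoulli trials, gives
$$
E_p[F^2]\le(N+1)V(p)E_p[D^2]\le\mathcal E(p).\tag{7.7}
$$
By Chebyshev's inequality, some value of $Y$ has $|\zeta|\le1$ and $|F|\le C$. By (7.6), it follows that
$$
|F|\le C+|\zeta|\quad\text{whenever }Y/(N+1)\text{ is within }2N^{-1/2}\text{ of }K.\tag{7.8}
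$$

Uniformly near $K$, Stirling's formula gives $m_{N+1}^\pi(y)=\pi(\hat y)/N+O(N^{-2})$. Let $J\subset K$ be an interval of length at most $N^{-1/2}$, and choose $\hat y$ nearest to it. Then $m_{N+1}^\Pi(y)\ge C^{-1}N^{-1/2}\Pi(J)$, so $\Pi(J)\le CN^{-1/2}e^{u(y)}$. By (7.8),
$$
\mu(J)\le CN^{-1/2}\quad\text{for all such }J.\tag{7.9}
$$

Next, let $\hat y\in K$ and $j=\pm\lfloor\sqrt N\rfloor$. The posterior mean of $\{q/(1-q)\}^j$ under $\Pi$ is $e^{u(y+j)-u(y)}$ times that under $\pi$. The first factor is bounded by (7.6). The second is a ratio of beta functions and is at most $C\{\hat y/(1-\hat y)\}^j$. Markov's inequality gives
$$
\Pi(|q-\hat y|\ge t\mid y)\le Ce^{-\sqrt N\,t},\qquad t\ge0.\tag{7.10}
$$

*Step 4: proof of (ii).* Let $J\subset K$ be any interval, and let $\mathcal Y=\{y:\hat y\in J\}$. Bayes' formula gives the exact identity
$$
\sum_{y\in\mathcal Y}m_{N+1}^\pi(y)\,\Pi(J|y)=\int_JE_p[e^{-F};Y\in\mathcal Y]\,\mu(dp).\tag{7.11}
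$$
By (7.10), replacing $\Pi(J|y)$ by $1$ changes the left side by $O(N^{-1/2})$. The left side is therefore $\int_J\pi\,dp+O(N^{-1/2})$. We show that the right side is $\mu(J)+O(N^{-1/2})$.

Let $t(p)$ be the distance from $p$ to the endpoints of $J$. The integrand in (7.11) is bounded, by (7.8). By (7.9), the points with $t(p)\le2N^{-1/2}$ contribute $O(N^{-1/2})$ both to the integral and to $\mu(J)$.

For the other points, $E_p[F]=0$ gives
$$
E_p[e^{-F};Y\in\mathcal Y]-1=E_p[e^{-F}-1+F;Y\in\mathcal Y]-E_p[1-F;Y\notin\mathcal Y].
$$
We bound the first term using (7.8), and the second using (7.7) with the Cauchy–Schwarz and Hoeffding inequalities. The absolute value is then at most
$$
CE_p[F^2e^{|\zeta|}]+Ce^{-Nt(p)^2}.\tag{7.12}
$$

Define $p_\pm$ by $\operatorname{logit}p_\pm=\operatorname{logit}p\pm N^{-1/2}$. Then $e^{\pm\zeta}f_{N+1}(y|p)\le Cf_{N+1}(y|p_\pm)$. Using (7.7) at $p_\pm$ and $(H')^2\le CN\mathcal E$, we get
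$$
E_p[F^2e^{|\zeta|}]\le C\sum_\pm\big[\mathcal E(p_\pm)+\{H(p_\pm)-H(p)\}^2\big]\le C\sup_{|q-p|\le N^{-1/2}}\mathcal E(q).
$$
For all $x$, we have $\partial_q^2\log f_N(x|q)\ge-CN$ on $K$. Thus $f_N(x|\cdot)\ge C^{-1}f_N(x|q)$ on at least one of the two intervals of length $N^{-1/2}$ adjoining $q$. It follows that
$$
E_p[F^2e^{|\zeta|}]\le C\sqrt N\int_{|q-p|\le2N^{-1/2}}\mathcal E(q)\,dq.
$$
By Fubini's theorem, (7.9), and (7.5), the first term of (7.12) has $\mu$-integral at most $C\int_K\mathcal E\,dq=O(N^{-1/2})$. By (7.9), so does the second. This proves (ii). $\square$
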